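# The Price of Simplified Erasure Decoding of Random Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forney's optimal erasure decoder compares the likelihood of a codeword with the sum of all competing likelihoods. Its classical simplification keeps only the largest term of the sum. We ask by what *factor* this simplification increases the undetected error probability when the total error probability is held fixed. All probabilities are averaged over the fixed composition ensemble. First, for every discrete memoryless channel, block length, code size and positive threshold, no decoder improves on both error probabilities of the simplified decoder by more than a constant depending only on the channel. Second, for nonlattice channels with positive transition probabilities, at a positive rate and a positive error exponent, we find the limit of the factor in closed form. It equals $1$ on the straight-line part of the exponent, is always smaller than $e^{\gamma}=1.781\ldots$, where $\gamma$ is Euler's constant, and can approach $e^{\gamma}$ as the rate approaches the mutual information. For lattice channels, under the same remaining assumptions, the factor is bounded and tends to $1$ on the straight-line part.

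## I. Introduction

A decoder with an erasure option can avoid undetected errors by declining to decide. Forney [1] found the best way to do so: accept a codeword when its likelihood exceeds the sum of all other likelihoods by a prescribed factor. Since the sum has exponentially many terms, he also suggested replacing it by its largest one [1, eq. (11a)]. The resulting *simplified decoder* looks only at the gap between the two best log-likelihoods. A test of this kind can be carried out along with the Viterbi algorithm [2].

Several works have examined what the simplification loses. Hashimoto [3] combined the gap test with a second test, on the likelihood itself, and showed that the combination satisfies Forney's random coding *upper bounds* up to a constant factor. Moulin [4, Sec. 8] observed that the gap test alone has optimal exponents in a regime of small erasure exponents. Weinberger and Merhav [5], who call this family of decoders $\Lambda_2$, derived its exact exponents and compared them with those of the optimal decoder [6]. They established equality below a critical rate [5, Prop. 13], and observed it numerically at all rates for a binary symmetric channel. The journal version of [5] also treats decoders of Hashimoto's type.

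These works compare exponents or upper bounds. Such comparisons leave room for a loss that grows with the block length, even when the exponents agree. In this paper we compare the ensemble-average error probabilities themselves, in the erasure mode. The main results are as follows.

1. On every discrete memoryless channel (DMC), the simplified decoder with log-threshold $\tau>0$ has undetected error probability at most $Ke^{-\tau}$ times its total error probability. The constant $K$ depends only on the channel. Consequently the decoder is optimal up to constant factors at every block length and rate, without a second test.

2. Suppose that the channel is positive and nonlattice, and that the rate and the error exponent are positive. At equal total error probability, the ratio of the undetected error probabilities of the simplified and optimal decoders converges to
$$\frac{\varphi(s)}{\varphi(s/\rho)},\qquad \varphi(x)\triangleq(1-x)\,\Gamma(1-x)^{1/x},$$
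where $(s,\rho)$ optimize the fixed composition form of Forney's exponent. On every such channel, the supremum of this limit over rates and thresholds is $e^\gamma$.

The first result uses the reflection principle for random walks, together with the cycle decomposition of Cartier and Foata [7] in its "cycle popping" form [8]. The second uses the Poisson limit of the largest likelihoods, which is familiar from the random energy model [9], [10]. For ordinary decoding of i.i.d. codebooks, asymptotics with vanishing relative error were obtained by Honda [11] from local limit theorems. Here only ratios are needed, and an elementary shift of joint types suffices.

Section II formulates the problem, and Section III gives the non-asymptotic bound. Section IV determines the asymptotic loss, Section V examines it at low and high rates, and Section VI gives numerical values. Appendix A contains the proofs.

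## II. Problem Formulation

### A. Notation Conventions

We mostly follow [5]. For a distribution $Q$ on $\mathcal X\times\mathcal Y$, the marginals are $Q_X,Q_Y$ and the mutual information is $I(Q)$. Entropy is denoted by $H$, and logarithms are natural. We write $\mathbb E[U;\mathcal A]$ for $\mathbb E[U\,\mathbb I\{\mathcal A\}]$. The relation $a_n\sim b_n$ means $a_n/b_n\to1$, and $a_n\doteq b_n$ means $\frac1n\log(a_n/b_n)\to0$. For a channel $W$ with positive entries, let
$$f(Q)\triangleq\sum_{x,y}Q(x,y)\log W(y|x),\qquad D(Q)\triangleq D(Q_{Y|X}\|W|Q_X)=I(Q)-f(Q)-H(Q_Y).\tag{1}$$

### B. System Model and Background

Let $W$ be a DMC with finite alphabets $\mathcal X,\mathcal Y$. The codewords $\mathbf X_1,\dots,\mathbf X_M$, $M\ge2$, are drawn independently and uniformly from a type class in $\mathcal X^n$. A decoder $\phi$ knows the codebook, may be randomized, and outputs a set of messages.

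Let $P_e(\phi)$ be the probability that the transmitted message is not output, and let $L(\phi)$ be the expected number of wrong messages that are output. Both are averaged over the message and the codebook. For an erasure decoder they are the total and the undetected error probabilities.

For a fixed output vector $\mathbf y$, the likelihoods $Z_m\triangleq W^n(\mathbf y|\mathbf X_m)$ are i.i.d. Put
$$S\triangleq\sum_{m\ge2}Z_m,\qquad \Theta\triangleq\max_{m\ge2}Z_m .$$
Forney's decoder outputs message $1$ if $Z_1\ge e^\tau S$, and the simplified decoder does so if $Z_1\ge e^{\tau}\Theta$. The other messages are treated symmetrically. In the notation of [5], $\tau=nT$.

We write $P_e^*(\tau),L^*(\tau)$ for the performance of Forney's decoder. By symmetry, that of the simplified decoder is
$$P_e(\tau)=\sum_{\mathbf y}\mathbb E[Z_1;Z_1<e^\tau\Theta],\qquad L(\tau)=\sum_{\mathbf y}\mathbb E[S;Z_1\ge e^\tau\Theta].\tag{2}$$
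Minimizing separately over each decision shows, as in [1], that every decoder satisfies
$$P_e(\phi)+e^\tau L(\phi)\ge J(\tau)\triangleq\sum_{\mathbf y}\mathbb E\min\{Z_1,e^\tau S\},\tag{3}$$
with equality for Forney's decoder. Since $\Theta\le S$, we also have $P_e(\tau)\le P_e^*(\tau)\le J(\tau)$.

We define the *loss* of the simplified decoder as
$$\lambda_n\triangleq\frac{L(\tau)}{\min\{L(\phi):P_e(\phi)\le P_e(\tau)\}}.\tag{4}$$

## III. A Bound for All Block Lengths

Let $\omega$ be the largest of the ratios $W(y|x)/W(y|x')$ with $W(y|x')>0$, and let $K\triangleq\omega^{|\mathcal X|}$.

**Theorem 1.** *For every DMC, every $n$, every composition, every $M\ge2$ and every $\tau>0$,*
$$L(\tau)\le Ke^{-\tau}P_e(\tau).$$
*The same inequality holds between the terms of (2) for each $\mathbf y$.*

**Corollary 2.** *In the setting of Theorem 1,*
$$P_e(\tau)\le P_e^*(\tau)\le(1+K)P_e(\tau).$$
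*Moreover, if $0<\eta\le1$ and a decoder $\phi$ satisfies $P_e(\phi)\le(1-\eta)P_e(\tau)$, then $L(\phi)\ge\eta L(\tau)/K$.*

In particular, for $T>0$ the exponents of [5] satisfy $E_e(R,T)=E_e^*(R,T)$ and $E_l(R,T)\ge E_e^*(R,T)+T$ at all rates. Both results also hold for the i.i.d. ensemble, with $K=\omega$.

## IV. The Asymptotic Loss

From now on, we assume that all entries of $W$ are positive and that the compositions converge to a distribution $P_X$ with full support. We also assume that $\frac1n\log M\to R>0$, and that $\tau=\tau_n>0$ satisfies $\tau/n\to T\ge0$.

Let $\mathcal Q$ be the set of pairs $(\tilde Q,Q)$ with $\tilde Q_X=Q_X=P_X$ and $\tilde Q_Y=Q_Y$. The fixed composition form of Forney's exponent is
$$E(R,T)\triangleq\max_{0\le s\le\rho\le1}\ \min_{(\tilde Q,Q)\in\mathcal Q}\mathcal L(\tilde Q,Q;s,\rho),\tag{5}$$
where
$$\mathcal L(\tilde Q,Q;s,\rho)\triangleq D(\tilde Q)+\rho\,[I(Q)-R]+s\,[f(\tilde Q)-f(Q)-T].$$

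**Lemma 3.** *If $E(R,T)>0$, then the maximizer $(s,\rho)$ in (5) is unique, $s>0$, and $\beta\triangleq s/\rho$ satisfies $s\le\beta\le1-s$.*

Let $\mathbb G$ be the additive group generated by the numbers
$$\log\frac{W(y|x)W(y'|x')}{W(y|x')W(y'|x)} .$$
We call $W$ *nonlattice* if $\mathbb G$ is dense in $\mathbb R$, and *lattice* otherwise. When $(|\mathcal X|-1)(|\mathcal Y|-1)\ge2$, almost every channel is nonlattice. Channels with binary input and binary output are lattice.

**Theorem 4.** *Under the assumptions of this section, let $E(R,T)>0$, and let $s,\rho,\beta$ be as in Lemma 3.*

*(a) If $W$ is nonlattice, then for every fixed real $c$,*
$$e^\tau L(\tau)\sim\frac{s}{1-\beta}P_e(\tau),\tag{6}$$
$$P_e^*(\tau+c)\sim e^{sc}\,\frac{\Gamma(1-\beta)^\rho}{\Gamma(1-s)}P_e(\tau),\qquad e^{\tau+c}L^*(\tau+c)\sim\frac{s}{1-s}P_e^*(\tau+c),\tag{7}$$
*and*
$$\lim_{n\to\infty}\lambda_n=\kappa\triangleq\frac{\varphi(s)}{\varphi(\beta)}=\frac{(1-s)\,\Gamma(1-s)^{1/s}}{(1-\beta)\,\Gamma(1-\beta)^{1/\beta}}.\tag{8}$$

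*(b) If $W$ is lattice, then $\limsup_n\lambda_n<\infty$. If in addition $\rho=1$, then $\lambda_n\to1$.*

In the nonlattice case, (7) shows that the two decoders reach the same total error probability at thresholds that differ by a constant. One may instead choose $c$ so that their undetected error probabilities agree asymptotically. Then (6) and (7) show that the ratio of their total error probabilities tends to $\kappa^{s/(1-s)}$.

## V. The Loss at Low and High Rates

**Proposition 5.** *Under the assumptions of Section IV:*

1. *If $E(R,T)>0$, then $1\le\kappa<e^\gamma$, and $\kappa=1$ if and only if $\rho=1$.*
2. *If $E(R,T)>0$ and $\rho=1$, then the same holds at every lower positive rate, for the same $T$.*
3. *If $R+T<I(P_X\times W)$, then $E(R,T)>0$. As $R\to I(P_X\times W)$ within this region, $\kappa\to e^\gamma$.*

The proof of Theorem 4 explains the two regimes. When $\rho=1$, an error is typically caused by one unusually strong competitor, which makes up almost all of $S$. When $\rho<1$, the competitors are typical, and many of them contribute to $S$. Their normalized likelihoods form a Poisson process with tail index $\beta$. The erasure mode forces $\beta<1$, which is the range where the sum of such a process is comparable to its maximum.

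## VI. Numerical Examples

Consider the channel with rows $(0.7,0.2,0.1)$ and $(0.1,0.3,0.6)$. It is nonlattice, since $\mathbb G$ contains $\log4$ and $\log(21/2)$.

For $T=0$, that is, for $0<\tau=o(n)$, equation (A.3) below gives $\beta=1-s$. The loss is then a function of $\rho$ alone, and the following values apply to this channel and to every other positive nonlattice channel.

| $\rho$ | $1$ | $1/2$ | $1/3$ | $1/9$ | $1/99$ | $\to0$ |
|---|---|---|---|---|---|---|
| $s$ | $1/2$ | $1/3$ | $1/4$ | $1/10$ | $1/100$ | $\to0$ |
| $\kappa$ | 1 | 1.13 | 1.21 | 1.43 | 1.71 | $\to1.78$ |
| $\kappa^{s/(1-s)}$ | 1 | 1.064 | 1.067 | 1.041 | 1.005 | $\to1$ |

For a given $s$, these are the largest possible values over all $T$, because $\beta\le1-s$ and $\varphi$ is decreasing. At these operating points, the simplification costs less than $7\%$ in total error probability when the undetected error probability is held fixed.

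## Appendix A

### Proofs for Section III

We shall exchange parts of two codewords while preserving their compositions and their joint law. The next lemma makes this possible.

**Lemma 6.** *To each pair $\mathbf x,\mathbf x'$ of the same type one can assign a distribution $\pi(\cdot|\mathbf x,\mathbf x')$ on partitions of $\{1,\dots,n\}$, such that every partition $\mathcal B$ in its support has the following properties.*

1. *Each block has at most $|\mathcal X|$ positions, and $\mathbf x,\mathbf x'$ have the same composition on it.*
2. *The probability $\pi(\mathcal B|\mathbf x,\mathbf x')$ is unchanged when $\mathbf x$ and $\mathbf x'$ are interchanged on a block of $\mathcal B$.*

*Proof.* Regard position $i$ as an arc $x_i\to x_i'$ on the vertex set $\mathcal X$. Each vertex $v$ has equal in-degree and out-degree, say $n_v$. Put the arcs leaving each vertex in a stack, choosing uniformly among the $\prod_vn_v!$ arrangements.

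Since the graph is balanced, following top arcs leads to a simple directed cycle of top arcs, possibly a loop. Among such cycles, remove the one containing the smallest position. The graph remains balanced, and we repeat until it is empty. The removed cycles form a partition with the first property. Let $\pi$ be its law.

Now fix a partition $\mathcal B$ into simple directed cycles. An arrangement amounts to a linear order, for each $v$, of the blocks passing through $v$. We claim that it produces $\mathcal B$ if and only if these orders have a common linear extension.

If it produces $\mathcal B$, the order of removal is such an extension. Conversely, fix an extension, let $C$ be a cycle of top arcs, and let $B$ be the earliest block having an arc in $C$. If $u\to v$ is an arc of both, then the top arc at $v$ belongs to a block no later than $B$. This arc lies in $C$, so it belongs to $B$. Continuing around the cycle gives $C=B$, and the claim follows by induction.

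Thus $\pi(\mathcal B|\mathbf x,\mathbf x')$ depends only on the vertex sets of the cycles. Interchanging $\mathbf x,\mathbf x'$ on a block reverses one cycle and preserves its vertex set. ∎

Throughout, $P_{\mathbf y}$, $L_{\mathbf y}$ and $J_{\mathbf y}$ denote the terms of the sums in (2) and (3).

*Proof of Theorem 1.* Fix $\mathbf y$, and let $Z_0\triangleq\max_{m\ge3}Z_m$, with $Z_0=0$ if $M=2$. Define
$$\mathcal A\triangleq\{Z_1>0,\ Z_2\ge e^\tau\max(Z_0,Z_1)\},\qquad \mathcal A'\triangleq\{Z_2>Z_0,\ Z_1<e^\tau Z_2\}.$$
By symmetry, $L_{\mathbf y}=(M-1)\mathbb E[Z_1;\mathcal A]$. On $\mathcal A'$, message $1$ is rejected and message $2$ is its unique best competitor. The $M-1$ events of this form are disjoint, so $P_{\mathbf y}\ge(M-1)\mathbb E[Z_1;\mathcal A']$. It therefore suffices to prove
$$\mathbb E[Z_1;\mathcal A]\le Ke^{-\tau}\,\mathbb E[Z_1;\mathcal A'].$$
Put $k=\log K$. If $\tau\le k$, this follows from $\mathcal A\subseteq\mathcal A'$.

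Let $\tau>k$. Fix the codewords $3,\dots,M$, draw $\mathcal B$ from $\pi(\cdot|\mathbf X_1,\mathbf X_2)$, and order its blocks by their smallest elements. On $\mathcal A$, let $d_j$ be the sum of $\log[W(y_i|X_{2,i})/W(y_i|X_{1,i})]$ over the positions in the first $j$ blocks. The walk $(d_j)$ starts at $0$, has steps of size at most $k$, and ends at $\log(Z_2/Z_1)\ge\tau$. At the first index $j$ with $d_j\ge\tau-k$, we have
$$\tau-k\le d_j<\tau .$$

Interchange the two codewords on the first $j$ blocks, keeping $\mathcal B$. By Lemma 6, the new triple $(\mathbf X_1',\mathbf X_2',\mathcal B)$ has the same probability as the old one. The map is injective, since $j$ is the first index at which the walk of the new triple is at most $-(\tau-k)$.

The new likelihoods are $Z_1'=e^{d_j}Z_1$ and $Z_2'=e^{-d_j}Z_2$. They satisfy
$$Z_2'>e^{-\tau}Z_2\ge\max(Z_0,Z_1),\qquad Z_1>e^{-\tau}Z_1',$$
so the new triple lies in $\mathcal A'$. Finally, $Z_1\le Ke^{-\tau}Z_1'$. Summing over the triples in $\mathcal A$ completes the proof. For the i.i.d. ensemble, use singleton blocks. ∎

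*Proof of Corollary 2.* By (3) and Theorem 1,
$$P_e(\tau)\le P_e^*(\tau)\le J(\tau)\le P_e(\tau)+e^\tau L(\tau)\le(1+K)P_e(\tau).$$
For the second claim, $e^\tau L(\phi)\ge J(\tau)-P_e(\phi)\ge\eta P_e(\tau)\ge\eta e^\tau L(\tau)/K$. ∎

### Proofs for Section IV

We write $E=E(R,T)$ and $\alpha\triangleq1-s$.

*Proof of Lemma 3.* The function $\mathcal L$ is continuous, convex on the compact convex set $\mathcal Q$, and affine in $(s,\rho)$. By the minimax theorem, there is a pair $(\tilde Q^*,Q^*)$ that forms a saddle point with every maximizer $(s,\rho)$.

The distribution $\tilde Q^*$ is positive. Otherwise, moving toward $(P_X\times W,P_X\times W)$ would decrease $D(\tilde Q)$ with infinite slope, while the other terms, being convex, would grow at most linearly. Hence $q\triangleq\tilde Q_Y^*$ has full support. Also $\mathbb G\ne\{0\}$, since otherwise the rows of $W$ coincide, and $\tilde Q=Q=P_X\times W$ gives $E\le0$.

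Let $\Pi$ be the set of distributions with marginals $P_X$ and $q$. For $a\ge0$, let $Q_a$ minimize $I(Q)-af(Q)$ over $\Pi$, and put $t_a\triangleq f(Q_a)$. By strict convexity, $Q_a$ is unique, and hence continuous in $a$, and
$$I(Q)>I(Q_a)+a[f(Q)-t_a]\qquad\text{for }Q\in\Pi\setminus\{Q_a\}.\tag{A.1}$$
The infinite-slope argument shows that $Q_a$ is positive. Stationarity then gives
$$\sum_{x,y}\Delta(x,y)\log Q_a(x,y)=a\sum_{x,y}\Delta(x,y)\log W(y|x)\tag{A.2}$$
for every matrix $\Delta$ with zero row and column sums. Since $\mathbb G\neq\{0\}$, the distribution $Q_a$ determines $a$. Applying (A.1) to two values of $a$ shows that $t_a$ and $I(Q_a)$ are strictly increasing.

If $s=0$, taking $\tilde Q=P_X\times W$ and a product distribution $Q$ gives $E\le0$. Thus $s>0$. By (1), $\tilde Q^*=Q_\alpha$ and $Q^*=Q_\beta$, which proves uniqueness.

Since $s$ can be decreased, its coefficient $t_\alpha-t_\beta-T$ in $\mathcal L$ is nonnegative. Hence $\beta\le\alpha<1$, and so $s<\rho$. Therefore $s$ can also be increased, and $\rho$ can be decreased. It follows that
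$$t_\alpha=t_\beta+T,\qquad I(Q_\beta)\ge R,\qquad I(Q_\beta)=R\ \text{ if }\rho<1.\tag{A.3}$$
Finally, $s\le\beta$ because $\rho\le1$. ∎

Call a sequence of output vectors $\mathbf y=\mathbf y_n$ *dominant* if its types converge to $q$. For such a sequence, let $Z$ be distributed as $Z_1$, and define
$$\xi\triangleq\log Z,\qquad G(t)\triangleq\mathbb P\{\xi\ge t\},\qquad F(t)\triangleq\mathbb E[Z;\xi<t].$$

**Lemma 7.** *Let $\mathbf y_n$ be dominant, let $a>0$, and let $r_n/n\to t_a$.*

*(i) We have $\mathbb EZ^a\doteq e^{n[at_a-I(Q_a)]}$ and $G(r_n)\doteq e^{-nI(Q_a)}$. For each $\delta>0$, the quantity $\mathbb E[Z^a;|\xi-nt_a|>\delta n]$ is exponentially smaller than $\mathbb EZ^a$.*

*(ii) We have $G(r_n+u)/G(r_n)\to e^{-au}$ for every $u\in\mathbb G$. If $W$ is nonlattice, this holds for every real $u$.*

*Proof.* Let $N$ be the matrix of joint counts of $(\mathbf X_1,\mathbf y)$, so that $\xi=nf(N/n)$. Each nonnegative integer matrix with the correct margins has probability proportional to $1/\prod_{x,y}N(x,y)!$, and this probability equals $e^{-nI(N/n)+O(\log n)}$. Limit points of $N/n$ lie in $\Pi$. Conversely, every positive $Q\in\Pi$ is a limit of such matrices: round the entries of $nQ$ outside the last row and column, and complete the margins.

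The claims about $Z^a$ now follow from (A.1). The upper bound on $G(r_n)$ is Markov's inequality. For the lower bound, approximate $Q_{a'}$ and let $a'\downarrow a$. This proves (i).

By (A.1), $Q_a$ is the only minimizer of $I$ on $\{Q\in\Pi:f(Q)\ge t_a\}$. Hence there is a sequence $\eta_n\to0$ such that, conditioned on $\xi\ge r_n$, the event $\|N/n-Q_a\|\le\eta_n$ has probability tending to one.

Write $u\in\mathbb G$ as $\sum\Delta(x,y)\log W(y|x)$, where $\Delta$ is an integer matrix with zero margins. The injection $N\mapsto N+\Delta$ adds $u$ to $\xi$. Uniformly on the event above, it multiplies probabilities by
$$\prod_{x,y}\frac{N(x,y)!}{(N(x,y)+\Delta(x,y))!}\ \longrightarrow\ \prod_{x,y}Q_a(x,y)^{-\Delta(x,y)}=e^{-au},$$
where we used $\sum\Delta(x,y)=0$ and (A.2). Thus $\liminf G(r_n+u)/G(r_n)\ge e^{-au}$. The same argument with $r_n+u$ and $-\Delta$ gives the reverse bound. If $\mathbb G$ is dense, monotonicity of $G$ extends the limit to all $u$. ∎

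Call a sequence of laws of $Z$ *regular* if $Z\ge e^{-C_0n}$ for some constant $C_0$, and the conclusions of Lemma 7 hold, with (ii) valid for all real $u$. The next two lemmas use only regularity. The first is a version of the Potter and Karamata estimates for regularly varying functions [12].

**Lemma 8.** *Consider a regular sequence of laws. Let $0<a<1$, $r_n/n\to t_a$ and $0<\epsilon<1-a$. There are $C,\delta>0$ such that, for all large $n$,*
$$C^{-1}e^{-au-\epsilon|u|}\,\mathbb I\{|u|\le\delta n\}\le\frac{G(r_n+u)}{G(r_n)}\le Ce^{-au+\epsilon|u|}\qquad(u\in\mathbb R).$$
*Moreover, $F(r_n+u)/[e^{r_n}G(r_n)]$ is at most $Ce^{(1-a)u+\epsilon|u|}$, and it converges to $\frac{a}{1-a}e^{(1-a)u}$.*

*Proof.* There is a $\delta>0$ such that, for large $n$,
$$\left|\log\frac{G(t+1)}{G(t)}+a\right|\le\epsilon\qquad\text{whenever }|t-nt_a|\le3\delta n.$$
Otherwise a diagonal sequence would violate Lemma 7(ii). Iteration and monotonicity give both bounds on $G$ for $|u|\le\delta n$. For $|u|>\delta n$, Lemma 7(i) gives
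$$G(r_n+u)\le e^{-a(r_n+u)}\mathbb EZ^a=e^{o(n)}e^{-au}G(r_n),$$
and the term $o(n)$ is at most $\epsilon|u|$. The claims about $F$ follow from
$$F(t)=\int_{-\infty}^te^r[G(r)-G(t)]\,dr$$
and dominated convergence. ∎

We shall use Forney's bound [1]. Since $\min\{Z_1,e^\tau S\}\le Z_1^\alpha e^{s\tau}S^s$ and $S^s\le(\sum_{m\ge2}Z_m^\beta)^\rho$, Jensen's inequality gives
$$P_{\mathbf y}(\tau)\le J_{\mathbf y}(\tau)\le U_{\mathbf y}\triangleq e^{s\tau}\,\mathbb EZ^\alpha\,(M\,\mathbb EZ^\beta)^\rho.\tag{A.4}$$
We also split $L_{\mathbf y}=L'_{\mathbf y}+L''_{\mathbf y}$, where
$$L'_{\mathbf y}(\tau)\triangleq\mathbb E[\Theta\,G(\tau+\log\Theta)],\qquad L''_{\mathbf y}(\tau)\triangleq\mathbb E[(S-\Theta)\,G(\tau+\log\Theta)].$$
Then
$$P_{\mathbf y}+e^\tau L'_{\mathbf y}=\mathbb E\min\{Z_1,e^\tau\Theta\}\le J_{\mathbf y}\le P_{\mathbf y}+e^\tau L_{\mathbf y}.\tag{A.5}$$
Let $g\triangleq\Gamma(1-\beta)^\rho/\Gamma(1-s)$.

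**Lemma 9.** *For a regular sequence of laws and any real thresholds with $\tau/n\to T$, we have $P_{\mathbf y}(\tau)\doteq U_{\mathbf y}\doteq e^{-n[E+H(q)]}$. For every fixed $c$,*
$$e^\tau L_{\mathbf y}(\tau)\sim\frac s{1-\beta}P_{\mathbf y}(\tau),\qquad J_{\mathbf y}(\tau+c)\sim\frac{ge^{sc}}{\alpha}P_{\mathbf y}(\tau).\tag{A.6}$$
*If $\rho=1$, then also $e^\tau L''_{\mathbf y}(\tau)=o(P_{\mathbf y}(\tau))$.*

*Proof.* Below, $\epsilon>0$ is sufficiently small and $C$ denotes constants.

*Step 1: The exponent.* By Lemma 7(i) and (A.3),
$$\tfrac1n\log U_{\mathbf y}\to t_\alpha-I(Q_\alpha)-[I(Q_\beta)-R]=-E-H(q).$$
On the other hand,
$$P_{\mathbf y}(\tau)\ge F(\tau+nt_\beta)\,\mathbb P\{\Theta\ge e^{nt_\beta}\}\ge\tfrac12F(\tau+nt_\beta)\min\{1,(M-1)G(nt_\beta)\}.$$
By Lemmas 7 and 8, the right side has the same exponent as $U_{\mathbf y}$.

*Step 2: The competitors when $I(Q_\beta)=R$.* Let $v_n\triangleq\sup\{t:(M-1)G(t)\ge1\}$. Lemma 7(i) gives $v_n/n\to t_\beta$. For $u>0$ we have $(M-1)G(v_n)\ge1>(M-1)G(v_n+u)$, so regularity gives $(M-1)G(v_n)\to1$.

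Let a hat denote division by $e^{v_n}$. Then $(M-1)\mathbb P\{\hat Z\ge z\}\to z^{-\beta}$ for all $z>0$. Hence the points $\hat Z_2,\dots,\hat Z_M$ converge in law to the Poisson process whose mean number of points above $z$ is $z^{-\beta}$. By Lemma 8, the expected sum of the points below $\eta\le1$ is at most $C\eta^{1-\beta-\epsilon}$, uniformly in large $n$. Therefore $(\hat S,\hat\Theta)$ converges in law to the sum and the maximum $(S_\infty,\Theta_\infty)$ of that process.

We need three moment bounds, all uniform in large $n$. Let $\hat\Theta_2$ be the second largest of $\hat Z_2,\dots,\hat Z_M$, and let $\Sigma\triangleq\sum_{m\ge2}\min\{\hat Z_m,1\}$.

* All moments of $\Sigma$ are bounded. Its mean is bounded by Lemma 8, and $\mathbb Ee^\Sigma\le e^{(e-1)\mathbb E\Sigma}$.
* The positive moments of $\hat\Theta$ of order below $\beta$, and those of $\hat\Theta_2$ of order below $2\beta$, are bounded. For $z\ge1$, the union bound gives $\mathbb P\{\hat\Theta\ge z\}\le Cz^{-\beta+\epsilon}$ and $\mathbb P\{\hat\Theta_2\ge z\}\le Cz^{-2\beta+2\epsilon}$.
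* All negative moments of $\hat\Theta$ are bounded. For $0\le u\le\delta n$, Lemma 8 gives $\mathbb P\{\hat\Theta<e^{-u}\}\le\exp(-e^{(\beta-\epsilon)u}/C)$, and $\hat\Theta\ge e^{-Cn}$ always.

Note also that
$$\hat S\le\Sigma\max\{1,\hat\Theta\},\qquad \hat S-\hat\Theta\le\Sigma\max\{1,\hat\Theta_2\}.\tag{A.7}$$
In particular, all moments of $S/\Theta$ are bounded.

Put $w_n\triangleq\tau+v_n$ and $A_n\triangleq e^{w_n}G(w_n)$. By (A.3), $w_n/n\to t_\alpha$.

*Step 3: The case $\rho<1$.* By (A.3), Step 2 applies. Conditioning on the competitors gives
$$P_{\mathbf y}(\tau)=\mathbb EF(w_n+\log\hat\Theta),\qquad e^\tau L_{\mathbf y}(\tau)=\mathbb E\big[e^{w_n}\hat S\,G(w_n+\log\hat\Theta)\big],$$
$$J_{\mathbf y}(\tau+c)=\mathbb E\big[F(w_n+c+\log\hat S)+e^{w_n+c}\hat S\,G(w_n+c+\log\hat S)\big].$$
Apply Lemmas 7(ii) and 8 with $a=\alpha$. Their limits are locally uniform in $u$, by monotonicity. After division by $A_n$, the three integrands therefore converge in law to
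$$\frac\alpha s\Theta_\infty^s,\qquad S_\infty\Theta_\infty^{s-1},\qquad\frac{e^{sc}}sS_\infty^s.\tag{A.8}$$
Each normalized integrand is at most $C(S/\Theta)(\hat\Theta^{s+\epsilon}+\hat\Theta^{s-\epsilon})$. Since $s<\beta$, Step 2 and Hölder's inequality show that this is bounded in $L^p$ for some $p>1$. Hence the expectations converge as well.

The variable $\Theta_\infty^{-\beta}$ is standard exponential, so $\mathbb E\Theta_\infty^s=\Gamma(1-\rho)$. Given $\Theta_\infty$, the remaining points form the same Poisson process restricted to $(0,\Theta_\infty)$. Their expected sum is $\frac\beta{1-\beta}\Theta_\infty^{1-\beta}$. Thus
$$\mathbb E[S_\infty\Theta_\infty^{s-1}]=\Gamma(1-\rho)+\frac\beta{1-\beta}\Gamma(2-\rho)=\frac{\alpha}{1-\beta}\Gamma(1-\rho).$$
Finally, $\mathbb Ee^{-zS_\infty}=\exp(-\Gamma(1-\beta)z^\beta)$, and so
$$\mathbb ES_\infty^s=\frac s{\Gamma(1-s)}\int_0^\infty\big(1-e^{-\Gamma(1-\beta)z^\beta}\big)z^{-s-1}dz=g\,\Gamma(1-\rho).$$
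Taking ratios of the expectations of (A.8) gives (A.6).

*Step 4: If $\rho=1$, then $L''_{\mathbf y}$ is negligible.* Here $s=\beta$.

Suppose first that $I(Q_\beta)=R$. By Lemma 8 and (A.7), treating $\hat\Theta_2\ge1$ and $\hat\Theta_2<1$ separately,
$$\frac{e^\tau L''_{\mathbf y}}{A_n}\le C\,\mathbb E\big[\Sigma\,(\hat\Theta_2^{s+\epsilon}+\hat\Theta^{-\alpha+\epsilon}+\hat\Theta^{-\alpha-\epsilon})\big].$$
This is bounded by Step 2, because $s+\epsilon<2\beta$. The first convergence in (A.8) still holds, but now $\mathbb E\Theta_\infty^s=\infty$. Fatou's lemma gives $P_{\mathbf y}/A_n\to\infty$, as required.

Suppose next that $I(Q_\beta)>R$, and choose $0<b<\beta$ with $I(Q_b)>R$. Let $m^*$ be an index attaining $\Theta$. Since $G(t)\le e^{-\alpha t}\mathbb EZ^\alpha$ and $Z_m\Theta^{-\alpha}\le Z_m^\beta$,
$$e^\tau L''_{\mathbf y}\le e^{s\tau}\,\mathbb EZ^\alpha\;\mathbb E\sum_{m\ge2,\ m\ne m^*}Z_m^\beta .$$
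For each term of the sum, either $Z_m<e^{nt_b}$, or another competitor is at least $e^{nt_b}$. Hence
$$e^\tau L''_{\mathbf y}\le U_{\mathbf y}\left(\frac{\mathbb E[Z^\beta;\xi<nt_b]}{\mathbb EZ^\beta}+MG(nt_b)\right).$$
Both terms in parentheses are exponentially small by Lemma 7(i), and $U_{\mathbf y}\doteq P_{\mathbf y}$ by Step 1.

*Step 5: Completion of the case $\rho=1$.* Both $F(t)$ and $e^tG(t)$ are at most $e^{st}\mathbb EZ^\alpha$. The event $|\log\Theta-nt_\beta|>\delta n$ therefore contributes at most
$$Ce^{s\tau}\,\mathbb EZ^\alpha\cdot M\,\mathbb E[Z^\beta;|\xi-nt_\beta|>\delta n]$$
to each of $P_{\mathbf y}(\tau)$, $P_{\mathbf y}(\tau+c)$ and $e^\tau L'_{\mathbf y}(\tau)$. This is $o(P_{\mathbf y}(\tau))$ for every fixed $\delta$, and hence also for some sequence $\delta_n\to0$.

Uniformly over $|v-nt_\beta|\le\delta_nn$, Lemma 8 gives
$$F(\tau+c+v)\sim e^{sc}F(\tau+v),\qquad e^{\tau+v}G(\tau+v)\sim\frac s\alpha F(\tau+v).$$
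Thus $P_{\mathbf y}(\tau+c)\sim e^{sc}P_{\mathbf y}(\tau)$ and $e^\tau L'_{\mathbf y}\sim\frac s\alpha P_{\mathbf y}$. By Step 4 and (A.5), $J_{\mathbf y}\sim P_{\mathbf y}/\alpha$, and the same holds at the threshold $\tau+c$. Since $g=1$ and $\alpha=1-\beta$, this is (A.6). ∎

*Proof of Theorem 4.* We first show that only dominant sequences matter. By the method of types and (1), the sum of $U_{\mathbf y}$ over a type class is at most $\exp(-n\min\mathcal L+o(n))$, uniformly in the type. Here the minimum is over pairs of joint types with the given composition and output type.

Since $D$ is strictly convex in $\tilde Q$, every minimizer of $\mathcal L(\cdot,\cdot;s,\rho)$ on $\mathcal Q$ has output marginal $q$. By compactness, for each $\delta>0$, the sum of $U_{\mathbf y}$ over types at distance at least $\delta$ from $q$ is exponentially smaller than $e^{-nE}$. For every $\mathbf y$, (A.4) and Theorem 1 give
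$$P_{\mathbf y}(\tau)\le U_{\mathbf y},\qquad J_{\mathbf y}(\tau+c)\le e^{sc}U_{\mathbf y},\qquad e^\tau L_{\mathbf y}(\tau)\le KU_{\mathbf y}.\tag{A.9}$$

*(a)* By Lemma 7, every dominant sequence gives a regular sequence of laws. Summing Lemma 9 over one dominant type class shows that $P_e(\tau)\ge e^{-nE-o(n)}$. If $\delta_n\to0$ slowly enough, the types farther than $\delta_n$ from $q$ therefore contribute $o(P_e(\tau))$ to the sums of the quantities in (A.9). On the remaining types, (A.6) holds uniformly, because it holds along every dominant sequence. Summation gives (6) and
$$J(\tau+c)\sim\frac{ge^{sc}}\alpha P_e(\tau).\tag{A.10}$$

Let $\tau'=\tau+c$. Applying (3) at $\tau'+b$ to Forney's decoder with threshold $\tau'$ gives
$$J(\tau'+b)\le J(\tau')+(e^b-1)e^{\tau'}L^*(\tau').$$
Divide by $J(\tau')$, use (A.10), and let $b\to0$ from both sides. We obtain $e^{\tau'}L^*(\tau')\sim sJ(\tau')$, and hence $P_e^*(\tau')\sim\alpha J(\tau')$. This proves (7).

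Define $c_0$ by $ge^{sc_0}=1$. Every decoder admissible in (4) satisfies
$$e^{\tau+c_0}L(\phi)\ge J(\tau+c_0)-P_e(\tau)\sim\frac s\alpha P_e(\tau).$$
By (7), Forney's decoder with threshold $\tau+c$ is admissible for large $n$ whenever $c<c_0$, and it approaches this bound as $c\uparrow c_0$. The denominator of (4) is therefore asymptotic to $e^{-\tau}g^{1/s}\frac s\alpha P_e(\tau)$. By (6),
$$\lambda_n\to\frac{\alpha}{1-\beta}\,g^{-1/s},$$
which is (8), since $\rho/s=1/\beta$.

*(b)* Here $\mathbb G=h\mathbb Z$ for some $h>0$. For each $\mathbf y$, the values of $\xi$ lie in one coset of $h\mathbb Z$. Spread each atom $t$ of $\xi$, except the largest, over $[t,t+h)$, so that the logarithm of the new tail function is linear on that interval. Doing so independently for each codeword gives i.i.d. variables with
$$Z_m\le\bar Z_m\le e^hZ_m.$$
We mark with a bar the quantities computed from these variables. Clearly $J_{\mathbf y}\le\bar J_{\mathbf y}\le e^hJ_{\mathbf y}$.

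Along a dominant sequence, the laws of $\bar Z$ are regular. Indeed, Lemma 7(i) is unaffected by bounded factors. By Lemma 7(ii), the slopes of $\log\bar G$ within any fixed distance of $r_n$ tend to $-a$. Lemma 9 and the summation argument of part (a) now give $J(\tau)\ge e^{-nE-o(n)}$ and $\bar J(\tau+c)\sim e^{sc}\bar J(\tau)$.

Choose $c$ with $e^{sc-h}=3$. Then $J(\tau+c)\ge2J(\tau)$ for large $n$, so every decoder admissible in (4) satisfies
$$e^{\tau+c}L(\phi)\ge J(\tau+c)-P_e(\tau)\ge J(\tau).\tag{A.11}$$
By Theorem 1, $e^\tau L(\tau)\le KJ(\tau)$. Hence $\lambda_n\le Ke^c$ for large $n$.

Now let $\rho=1$. The quantity $S-\Theta$ is nondecreasing in each likelihood, and $Z_1\ge e^\tau\Theta$ implies $\bar Z_1\ge e^{\tau-h}\bar\Theta$. Thus $L''_{\mathbf y}(\tau)\le\bar L''_{\mathbf y}(\tau-h)$. Lemma 9 gives $e^\tau L''_{\mathbf y}(\tau)=o(J_{\mathbf y}(\tau))$ along dominant sequences, and (A.9) handles the other output vectors. By (A.5),
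$$P_e(\tau)+e^\tau L(\tau)\le(1+o(1))J(\tau).$$
Every admissible decoder therefore has
$$e^\tau L(\phi)\ge J(\tau)-P_e(\tau)\ge e^\tau L(\tau)-o(J(\tau)).$$
Together with (A.11) and $\lambda_n\ge1$, this gives $\lambda_n\to1$. ∎

### Proof for Section V

*Proof of Proposition 5.* The expansion $\log\Gamma(1-x)=\gamma x+\sum_{k\ge2}\zeta(k)x^k/k$ gives
$$\log\varphi(x)=\gamma-\sum_{k\ge1}\left(\frac1k-\frac{\zeta(k+1)}{k+1}\right)x^k,\qquad0<x<1.$$
Every bracket is positive, since $\zeta(k+1)<1+1/k$. Also, $\varphi(x)=(1-x)^{1-1/x}\Gamma(2-x)^{1/x}\to1$ as $x\uparrow1$. Thus $\varphi$ decreases strictly from $e^\gamma$ to $1$. The first claim follows because $s\le\beta$, with equality exactly when $\rho=1$.

Lowering the rate from $R$ to $R'$ adds $\rho(R-R')$ to the objective in (5). This increment is largest at $\rho=1$, which proves the second claim.

For the third claim, write $I_0=I(P_X\times W)$. If $E\le0$, then by the minimax theorem some pair in $\mathcal Q$ has $\mathcal L\le0$ at both $(s,\rho)=(0,0)$ and $(s,\rho)=(1,1)$. The first condition forces $\tilde Q=P_X\times W$. By (1), the second then reads $D(Q)+I_0\le R+T$. Hence $R+T<I_0$ implies $E>0$.

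Now let $R\to I_0$ with $0\le T<I_0-R$. The pair $\tilde Q=Q=P_X\times W$ shows that $E\le I_0-R\to0$. The saddle point inequality at $(s,\rho)=(0,0)$ gives $D(Q_\alpha)\le E$. By (1), (A.3) and $I(Q_\beta)\le I(Q_\alpha)$,
$$D(Q_\beta)\le D(Q_\alpha)+T\to0.$$
Thus both $Q_\alpha$ and $Q_\beta$ converge to $P_X\times W$. By (A.2), $\alpha\to1$ and $\beta\to1$. Therefore $s\to0$, and $\kappa=\varphi(s)/\varphi(\beta)\to e^\gamma$. ∎
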